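\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dv}{div}
\newcommand{\hy}{\widehat{y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\allowdisplaybreaks

\begin{document}

\title[Steering a Phase Boundary]{The Cost of Steering a Phase Boundary in the Optimal Control Problem for the Cahn-Hilliard Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{49J20, 49J45, 35B25, 80A22}
\keywords{Optimal control problem, Cahn-Hilliard equation, sharp interface limit, Stefan problem, global minimizers.}

\begin{abstract}
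We determine how well a moving two-phase pattern can be tracked in the distributed optimal control problem (OCP) for the Cahn-Hilliard (CH) equation, with interface width $\epsilon$ and regularization parameter $\lambda$. We work on a torus of dimension at most three, with the cubic nonlinearity truncated at large values. If the initial state is the standard transition layer on the target interface, and $\epsilon,\lambda\to0$ with $\lambda\gg\epsilon^4$, the minimal cost is
\[
\sqrt2\,(2\log2-1)\,\epsilon\,\mathcal A+\lambda^{3/4}\mathcal K+o(\epsilon+\lambda^{3/4}),
\]
where $\mathcal A$ is the time integral of the interface area and $\mathcal K$ is the integral of the squared normal velocity. Nondegenerate topological changes are allowed in dimension three, and in dimension two if $\lambda^{1/4}\log\epsilon\to0$. For the time-periodic problem with a smooth interface and fixed, sufficiently small $\lambda$, we prove that the global minimizers converge as $\epsilon\to0$ to the unique optimal classical solution of a forced Stefan problem. Its interface is exactly that of the target.
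\end{abstract}

\maketitle

\section{Introduction}\label{intro}
We study the distributed optimal control problem (OCP)
\begin{equation}\label{OCP}
\min J(y,u)=\frac12\int_0^T\!\!\int_\Omega(y-\hy)^2\,dx\,dt+\frac\lambda2\int_0^T\!\!\int_\Omega u^2\,dx\,dt,
\end{equation}
constrained by the Cahn-Hilliard (CH) equation
\begin{equation}\label{CH}
\begin{cases}
y_t=\Delta\mu+u,\quad \mu=f(y)-\epsilon^2\Delta y,&(x,t)\in Q=\Omega\times(0,T),\\
y(x,0)=y_0(x),&x\in\Omega.
\end{cases}
\end{equation}
Here $\Omega=\mathbb R^d/(2\mathbb Z)^d$ with $d\le3$. Neumann conditions on the unit cube are covered by reflection, see Remark \ref{neumann}. The first order optimality system consists of \eqref{CH} and
\begin{equation}\label{adjoint}
-p_t=f'(y)\Delta p-\epsilon^2\Delta^2p+\hy-y,\qquad p(\cdot,T)=0,\qquad p=\lambda u.
\end{equation}

The CH equation \cite{CH} models the separation of a binary mixture, and the control is meant to impose a chosen pattern on it. Garai and Mandal \cite{GM} proposed three difference schemes for \eqref{CH}--\eqref{adjoint}. Their experiments, made with smooth targets, indicate that the quality of tracking depends jointly on $\epsilon$, $\lambda$ and $\hy$. In one test, lowering $\lambda$ from $10^{-1}$ to $10^{-4}$ did not improve the state. We look for the law that governs this dependence when the target is a moving pattern of two pure phases. The difficulty is that the OCP is nonconvex and that \eqref{CH} can amplify perturbations at a rate of order $\epsilon^{-2}$. A global minimizer might use this instability to create droplets or fine mixtures, so an expansion around a single interface does not identify it.

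As in \cite{GM}, we assume that $f'$ is bounded. More precisely, $f$ is smooth and odd, and
\begin{equation}\label{f}
f(y)=y^3-y\ \text{ for }|y|\le2,\qquad f'(y)>0\ \text{ for }|y|\ge1,\qquad f\text{ is affine for large }|y|.
\end{equation}
The target is $\hy=\sgn\Phi$ with $\Phi\in C^\infty(\Omega\times[0,T])$. Its interface is $\Gamma=\{\Phi=0\}$, with time slices $\Gamma_t$ and normal velocity $V$. The topology can change only on $\Sigma=\{\Phi=0,\ \nabla\Phi=0\}$, where $\nabla$ is the spatial gradient. We assume that
\begin{equation}\label{H}
0<t<T\ \text{ and }\ \Phi_t\det\nabla^2\Phi\ne0\ \text{ on }\Sigma,\qquad \Sigma=\emptyset\ \text{ if }d=1.
\end{equation}
For $d=2,3$ this holds for generic $\Phi$, and it allows components to appear, vanish, merge and split. The datum $y_0$ is the standard transition layer on $\Gamma_0$, given in \eqref{y0}.

We prove two results. The first, Theorem \ref{thm1}, states that
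\begin{equation}\label{law}
\inf J=\int_0^T\!\!\int_{\Gamma_t}\big(c_0\,\epsilon+\lambda^{3/4}V^2\big)\,dS\,dt+o(\epsilon+\lambda^{3/4}),\qquad c_0=\sqrt2\,(2\log2-1),
\end{equation}
in the regime
\begin{equation}\label{regime}
\epsilon\to0,\quad\lambda\to0,\quad\epsilon^4/\lambda\to0,\qquad\text{and}\quad\lambda^{1/4}\log\epsilon\to0\ \text{ if $d=2$ and $\Sigma\neq\emptyset$}.
\end{equation}
In particular the cost has a plateau: for $\epsilon^4\ll\lambda\ll\epsilon^{4/3}$, making the control cheaper gains nothing at leading order. When $\epsilon=O(\lambda^{3/4})$ and $V\not\equiv0$, the theorem also gives the optimal control explicitly at leading order.

The second result, Theorem \ref{thm2}, concerns the time-periodic OCP with $\Sigma=\emptyset$ and with $\lambda$ fixed below a threshold that depends on the target. As $\epsilon\to0$, the optimal states and controls converge strongly in $L^2$ to the unique optimal classical solution of a forced two-phase Stefan problem. Although the control has a positive price, the limit interface equals $\Gamma$. Neither theorem assumes a spectral estimate, a second order condition, or any structure of the minimizers.

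We turn to earlier work. Existence and optimality conditions for fixed $\epsilon$ are treated in \cite{HW}, and stabilization and controllability in \cite{EFKR,HMT}. The dependence of discretization errors on $\epsilon$ in Allen-Cahn control is studied in \cite{CP}. Control of a Stefan free boundary is considered in \cite{HZ}, and control of a Penrose-Fife model towards a sharp interface in \cite{CMR}. For linear equations, layers and error bounds as $\lambda\to0$ are found in \cite{Lions,LLSY}. Without control, Pego \cite{Pego} formally derived the Stefan problem on the time scale of \eqref{CH}. Bellettini, Bertini, Mariani and Novaga \cite{BBMN} proved convergence to the convexified Stefan problem for well-prepared data in one dimension. The closest variational results concern the Allen-Cahn action \cite{KORV,MR}, whose scaling bounds the surface energy of all competitors. No such bound is available here. We know of no earlier result of the form \eqref{law}, and of no earlier identification of the sharp interface limit of the global minimizers of \eqref{OCP}.

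Our upper bounds use matched expansions as in \cite{Pego,ABC}. For the lower bounds we use an adjoint state to certify global optimality, in the spirit of \cite{ADH}. Our adjoint state has a kink on $\Gamma$, which leaves a surface integral of $\mu$ to be estimated. The main point is that the stress tensor identity of \cite{LM,Chen} bounds this linear term by quantities that are \emph{quadratic} in the error. For fixed $\lambda$ we close the estimate by a relative energy identity, a method used for other interface limits in \cite{FLS}. The constant $c_0$ comes from Modica's gradient bound \cite{Modica}.

Section \ref{Section2} fixes the notation and gives the basic estimates. We prove \eqref{law} in Section \ref{Section3} and treat the Stefan limit in Section \ref{Section4}. Section \ref{Section5} gives an example.

\section{Notation and Transition Layers}\label{Section2}
Assumptions \eqref{f} and \eqref{H} are in force throughout. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(Q)$, and we set
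\[
\ell=\lambda^{1/4},\qquad W(y)=\int_1^yf(s)\,ds,\qquad \cU_\epsilon[y]=y_t-\Delta f(y)+\epsilon^2\Delta^2y .
\]
A pair $(y,u)$ is \emph{admissible} if $y\in H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^4(\Omega))$, $u=\cU_\epsilon[y]$ and $y(\cdot,0)=y_0$. It is \emph{periodic} if the last condition is replaced by $y(\cdot,0)=y(\cdot,T)$. With $z=y-\hy$, assumption \eqref{f} gives
\begin{equation}\label{taylor}
|f(y)|\le C|z|,\qquad 0\le W(y)\le Cz^2,\qquad|f(y)-2z|\le Cz^2 .
\end{equation}
Constants $c,C>0$ never depend on $\epsilon$ or $\lambda$.

Let $r(\cdot,t)$ be the signed distance to $\Gamma_t$, positive where $\hy=1$ and infinite if $\Gamma_t=\emptyset$. We put $n=\nabla r$, $\partial_n=n\cdot\nabla$, $V=r_t|_\Gamma$ and $d\sigma=dS\,dt$. Then $\nabla\hy=2n\,\sigma$ and $\hy_t=2V\sigma$ as measures. Apart from these two formulas, derivatives of piecewise regular functions are taken pointwise off $\Gamma$. The jump across $\Gamma$ is $[g]=g|_{r=0+}-g|_{r=0-}$. We also put
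\[
\mathcal A=\int_\Gamma d\sigma,\qquad\mathcal K=\int_\Gamma V^2d\sigma .
\]

The profile $q(\zeta)=\tanh(\zeta/\sqrt2)$ solves $q''=f(q)$, and
\[
\frac12\int_{\mathbb R}(1-|q|)^2d\zeta=\sqrt2\int_0^1\frac{1-s}{1+s}\,ds=c_0 .
\]
Fix an even function $\Psi_0\in C_c^\infty(\mathbb R)$ that equals $1$ near $0$ and has sufficiently small support. The initial datum is
\begin{equation}\label{y0}
y_0=\Big(\hy+\Psi_0(r)\big(q(r/\epsilon)-\hy\big)\Big)\Big|_{t=0}.
\end{equation}

By \eqref{H} the set $\Sigma$ is finite. Let $\rho$ be smooth and positive off $\Sigma$, equal to $(|x-x_i|^4+|t-t_i|^2)^{1/4}$ near each $(x_i,t_i)\in\Sigma$, and equal to $1$ outside a small neighbourhood of $\Sigma$.

\begin{lemma}[Geometry of the target]\label{geom}
There is $\kappa>0$ such that $r$ is smooth on $\mathcal N=\{|r|<\kappa\rho\}$, with $|\partial_t^j\nabla^kr|\le C_{jk}\rho^{1-2j-k}$. In normal coordinates on $\mathcal N$, the volume element is $(1+O(|r|/\rho))\,dr\,d\sigma$, and $\rho$ is comparable to its value at the foot point on $\Gamma$. Moreover $\sigma(\{\rho\le s\})\le Cs^{d+1}$. In particular $\mathcal K\le C\int_\Gamma\rho^{-2}d\sigma<\infty$.
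\end{lemma}
\begin{proof}
Take a point of $\Sigma$ as the origin. As $s\to0$, the functions $s^{-2}\Phi(sx,s^2t)$ converge in $C^\infty_{\rm loc}$ to $\Phi_t(0)t+\frac12\nabla^2\Phi(0)x\cdot x$. On the zero set of this polynomial, its spatial gradient vanishes only at the origin. Hence the tubular neighbourhood theorem applies uniformly to the rescaled interfaces in $\{1/4\le\rho\le4\}$. Scaling back proves the assertions near $\Sigma$. Elsewhere they follow by compactness.
\end{proof}

\begin{lemma}[A priori estimate and stress identity]\label{apriori}
Let $\epsilon\le\ell\le1$ and let $(y,u)$ be admissible or periodic. Then
\begin{equation}\label{ap}
\|\mu\|^2+\epsilon^2\|\nabla y\|^2+\ell^2\|\nabla\mu\|^2\le C\big(J(y,u)+\epsilon\big).
\end{equation}
For every Lipschitz vector field $\xi:Q\to\mathbb R^d$,
\begin{equation}\label{stress}
\big|(y,\dv(\mu\xi))-(W(y),\dv\xi)\big|\le C\|\nabla\xi\|_\infty\,\epsilon^2\|\nabla y\|^2 .
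\end{equation}
\end{lemma}
\begin{proof}
Put $N^2=J(y,u)+\epsilon$, so that $\|f(y)\|+\ell^2\|u\|\le CN$. Since $\mathcal A<\infty$, the spatial mollification $\hy_\epsilon$ of $\hy$ at scale $\epsilon$ satisfies $\|\hy-\hy_\epsilon\|+\epsilon\|\nabla\hy_\epsilon\|\le C\sqrt\epsilon$. The identity $\epsilon^2(\nabla y,\nabla y-\nabla\hy_\epsilon)=(\mu-f(y),y-\hy_\epsilon)$ then yields
\[
\epsilon^2\|\nabla y\|^2\le CN(N+\|\mu\|).
\]
Let $E(t)=\int_\Omega(W(y)+\frac{\epsilon^2}2|\nabla y|^2)\,dx$. Taking the inner product of the state equation with $\mu$, we get
\begin{equation}\label{energy}
E(T)-E(0)+\|\nabla\mu\|^2=(u,\mu).
\end{equation}
In both cases $E(0)-E(T)\le C\epsilon$, and so $\ell^2\|\nabla\mu\|^2\le CN(N+\|\mu\|)$. As $\epsilon\le\ell$, it follows that
\[
\|\mu\|^2=(f(y),\mu)+\epsilon^2(\nabla y,\nabla\mu)\le CN(N+\|\mu\|).
\]
This proves \eqref{ap}. For \eqref{stress}, multiply the identity
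\[
\mu\nabla y=\dv\Big(\big(W(y)+\tfrac{\epsilon^2}2|\nabla y|^2\big)I-\epsilon^2\nabla y\otimes\nabla y\Big)
\]
by $\xi$ and integrate by parts on both sides.
\end{proof}

Next we construct a moving layer whose control stays bounded. Let $\mathcal P_k$ consist of the smooth functions on $\mathbb R$ that agree at each end with a polynomial of degree at most $k$, up to an error that decays exponentially with all its derivatives. For $k<0$ the polynomials are zero. The operator $\mathcal La=-a''+f'(q)a$ is self-adjoint and Fredholm on $L^2(\mathbb R)$, with kernel spanned by $q'$. If $h\in\mathcal P_1$ and $\int hq'=0$, then $h-\mathcal L(h/2)$ belongs to $\mathcal P_{-1}$ and is orthogonal to $q'$. Thus $\mathcal La=h$ has a solution with $a-h/2\in\mathcal P_{-1}$. We fix such solutions of
\[
\mathcal La_1=\Lambda(\zeta):=\int_0^\zeta q\,ds-k_1,\qquad\mathcal La_2=q'-k_2,\qquad\mathcal La_3=2\zeta,
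\]
where the constants $k_1,k_2$ make the right-hand sides orthogonal to $q'$.

\begin{lemma}[Moving layer]\label{layer}
Let $r$ and $\omega$ be smooth functions on an open subset of space-time, with $|\nabla r|=1$. For $0<\epsilon\le1$ and $\zeta=r/\epsilon$, put
\begin{equation}\label{ansatz}
y^\epsilon=q(\zeta)+\epsilon\big(r_t\,a_1(\zeta)+\Delta r\,a_2(\zeta)+\omega\,a_3(\zeta)\big),\qquad y^0=\sgn r+\tfrac12r_t|r|+\omega r .
\end{equation}
At every point where $r\neq0$, $|y^\epsilon|<2$ and $|y^0|<2$, we have
\[
\big|\cU_\epsilon[y^\epsilon]-\cU_0[y^0]\big|\le C\big(\epsilon+e^{-c|r|/\epsilon}\big).
\]
Here $C$ depends only on a bound, at that point, for $r$, $\omega$ and their derivatives up to order six.
\end{lemma}
\begin{proof}
We may replace $f$ by $y^3-y$. Call $h(x,t)\epsilon^kg(r/\epsilon)$ a term of order $k$ if $g\in\mathcal P_k$ and $h$ is a polynomial in $r$, $\omega$ and their derivatives. Orders add under multiplication, a derivative lowers the order by at most one, and a factor $\epsilon^2$ raises it by two. Write $y^\epsilon=q+\epsilon A$. Up to terms of order at least two,
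\[
f(y^\epsilon)-\epsilon^2\Delta y^\epsilon=\epsilon(\mathcal LA-q'\Delta r)=\epsilon\big(r_t\Lambda(\zeta)-k_2\Delta r+2\omega\zeta\big).
\]
Since $\Lambda''=q'$, the Laplacian of this expression is $\epsilon^{-1}r_tq'$ plus terms of nonnegative order. The same is true of $y^\epsilon_t$. Hence $\cU_\epsilon[y^\epsilon]$ is a finite sum of terms of nonnegative order. Each of them differs by $O(\epsilon+e^{-c|r|/\epsilon})$ from its pointwise limit as $\epsilon\to0$. These limits add up to $\cU_0[y^0]$, because $y^\epsilon\to y^0$ in $C^\infty_{\rm loc}(\{r\ne0\})$.
\end{proof}

\section{Convergence of the Optimal Cost}\label{Section3}
In this section all limits are taken along an arbitrary sequence satisfying \eqref{regime}. Thus $\epsilon/\ell\to0$. We put $m=\epsilon+\ell^3$ and introduce the profiles
\[
P(s)=e^{-|s|/2}\cos(s/2),\qquad Z(s)=e^{-|s|/2}\sin(|s|/2).
\]
For $s\neq0$ they satisfy
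\begin{equation}\label{PZ}
2P''=Z,\qquad-2Z''=P,\qquad P^2+Z^2=e^{-|s|}.
\end{equation}

\begin{lemma}[Upper bound]\label{upper}
The infimum over admissible pairs satisfies $\inf J\le c_0\epsilon\mathcal A+\ell^3\mathcal K+o(m)$.
\end{lemma}
\begin{proof}
Fix an even $\Psi\in C_c^\infty(-L,L)$ that equals $1$ on some interval $[-c_1,c_1]$, and let $G(s)=\frac12|s|\Psi(s)$. We construct an admissible pair with
\begin{equation}\label{upperG}
J(y,u)\le c_0\epsilon\mathcal A+\ell^3\mathcal K\int_{s\ne0}\big(\tfrac12G^2+2(G'')^2\big)\,ds+o(m).
\end{equation}
This suffices. Indeed $Z-G\in H^2_0(0,\infty)$, so functions of the form $G$ approximate $Z$ in $H^2(0,\infty)$, and for $Z$ the integral equals $1$ by \eqref{PZ}.

\emph{Step 1: the state.} For a large constant $K$, put $w=(\ell^{-1}+K/\rho)^{-1}$ and $\psi=\Psi(r/w)$. Note that $|\partial_t^j\nabla^kw|\le Cw\rho^{-2j-k}$. Take $\omega=0$ in \eqref{ansatz}. If $K$ is large enough, the set $D=\{|r|\le Lw,\ \rho\ge K\epsilon\}$ lies in $\mathcal N$, and on it we have $w\ge\epsilon/2$ and $|y^\epsilon|,|y^0|\le1+C(|r|+\epsilon)/\rho<2$. On $\{\rho\ge K\epsilon\}$ define
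\[
y=\hy+\psi(y^\epsilon-\hy),\qquad\widetilde y=\hy+\psi(y^0-\hy)=\hy+r_t\,w\,G(r/w).
\]
The function $y$ is smooth. Differentiating $\widetilde y$, and using Lemma \ref{geom} and $f'(\pm1)=2$, we find
\[
\cU_0[\widetilde y]=-2r_tw^{-1}G''(r/w)+O(\rho^{-2}).
\]
Where $|r|<c_1w$, we rescale $x$, $r$ and $\epsilon$ by the local value of $\rho$, and $t$ by its square. Lemma \ref{layer} then gives $|\cU_\epsilon[y]-\cU_0[\widetilde y]|\le C\rho^{-2}$. Where $|r|\ge c_1w$, put $\delta=\epsilon/\rho+e^{-cw/\epsilon}$. The functions $a_1-|\zeta|/2$ and $a_2$ tend to constants exponentially fast, so
\[
|\partial_t^j\nabla^k(y-\widetilde y)|\le C\delta w^{-2j-k},\qquad|\partial_t^j\nabla^k(\widetilde y-\hy)|\le C\rho^{-1}w^{1-2j-k}.
\]
Hence $|\cU_\epsilon[y]-\cU_0[\widetilde y]|\le C\delta w^{-2}$ there. Altogether, on $D$,
\begin{align}
u=\cU_\epsilon[y]&=-2r_tw^{-1}G''(r/w)+O(\rho^{-2}+\delta w^{-2}),\label{uexp}\\
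y-\hy&=\psi\,(q(r/\epsilon)-\hy)+r_t\,w\,G(r/w)+O(\epsilon/\rho),\label{yexp}
\end{align}
and both left-hand sides vanish where $|r|>Lw$. To extend $y$ across $\Sigma$, we multiply it by a smooth function of $\rho/(K\epsilon)$ that vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. On $\{\rho\le2K\epsilon\}$ we then have $|\partial_t^j\nabla^ky|\le C\epsilon^{-2j-k}$, and so $|u|\le C\epsilon^{-2}$.

\emph{Step 2: the cost.} The set $\{\rho\le\ell\}$ is empty if $\Sigma=\emptyset$. Otherwise we have $|y|\le C$ and $|u|\le C(\rho+\epsilon)^{-2}$ on it. Its contribution to $J$ is at most
\[
C\ell^{d+2}+C\ell^4\int_0^\ell\frac{s^{d+1}}{(s+\epsilon)^4}\,ds .
\]
This is $O(\ell^5)$ for $d=3$ and $O(\ell^4|\log\epsilon|)$ for $d=2$, hence $o(\ell^3)$ by \eqref{regime}.

On $\{\rho>\ell\}$ we have $c\ell\le w\le\ell$. There, $\lambda$ times the squared norm of the remainder in \eqref{uexp} is at most
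\[
C\ell^5\int_{\Gamma\cap\{\rho>c\ell\}}\big(\rho^{-4}+\ell^{-4}\epsilon^2\rho^{-2}+\ell^{-4}e^{-c\ell/\epsilon}\big)d\sigma\le C\big(\ell^4+\epsilon^2\ell+\ell e^{-c\ell/\epsilon}\big)=o(m).
\]
In \eqref{yexp}, the remainder has squared norm $O(\epsilon^2\ell)$, and the inner product of the first two terms is $O(\epsilon^2)$. In the square of the first term we substitute $r=\epsilon\zeta$, and in the squares of the terms containing $G$ and $G''$ we substitute $r=\ell s$. Since $w/\ell\to1$ off $\Sigma$ and $\rho^{-2}\in L^1(\sigma)$, dominated convergence gives \eqref{upperG}.

\emph{Step 3: the initial condition.} We first let the interface start from rest. Near $t=0$, where $\rho=1$, write $y=A+B$ with $B=\epsilon\psi r_ta_1(r/\epsilon)=O(\ell)$. Choose a smooth nondecreasing $\vartheta$ with $\vartheta=0$ on $[0,\ell^2]$, $\vartheta(t)=t$ for $t\ge3\ell^2$, and $|\vartheta'|+\ell^2|\vartheta''|\le C$. Replace $y$ by
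\[
A(x,\vartheta(t))+\vartheta'(t)B(x,\vartheta(t)).
\]
For a constant $v$, the function $(A+vB)(x,t_0+vt)$ is the state of Step 1 for the distance function $r(x,t_0+vt)$. It therefore obeys \eqref{uexp}, uniformly for bounded $v$. So for $t\le3\ell^2$ the new control is $\vartheta''B+O(\ell^{-1}+\delta\ell^{-2})=o(\ell^{-2})$, and it is supported in a set of measure $O(\ell^3)$. It costs $o(\ell^3)$. The interface has been displaced by $O(\ell^2)$, so the tracking cost of this time interval is $O(\ell^2(\epsilon+\ell^2))=o(m)$.

The state now equals $A(\cdot,0)$ for $t\le\ell^2$. For $t\le\epsilon^2$ we replace it by $y_0+t\epsilon^{-2}h$, where $h=A(\cdot,0)-y_0$. From \eqref{y0}, \eqref{ansatz} and $q''=f(q)$ we get
\[
\epsilon^2|\cU_\epsilon[y_0]|+\sum_{k\le4}\epsilon^k|\nabla^kh|\le C\epsilon+Ce^{-c|r|/\epsilon}\mathbf 1_{\{|r|\ge c\ell\}},\qquad r=r(\cdot,0).
\]
Thus $\epsilon^2|u|$ obeys the same bound for $t\le\epsilon^2$. This interval costs at most $C(\epsilon^2+\ell^4+\ell^4\epsilon^{-1}e^{-c\ell/\epsilon})=o(m)$, and the resulting pair is admissible.
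\end{proof}

The next two lemmas apply to every sequence of admissible pairs with $J(y,u)\le Cm$. By Lemma \ref{apriori}, such a sequence satisfies
\begin{equation}\label{apm}
\|z\|^2+\|\mu\|^2+\epsilon^2\|\nabla y\|^2+\ell^2\|\nabla\mu\|^2\le Cm,\qquad z=y-\hy .
\end{equation}

\begin{lemma}[Cost of the motion]\label{outer}
Let $\phi\in C_c^\infty(\mathcal N\cap Q)$, $u_\phi=\ell^{-1}\phi P(r/\ell)$ and $z_\phi=\ell\phi Z(r/\ell)$. If $J(y,u)\le Cm$, then
\[
J(y,u)=\frac12\|z-z_\phi\|^2+\frac\lambda2\|u-u_\phi\|^2+\ell^3\int_\Gamma(2V\phi-\phi^2)\,d\sigma+o(m).
\]
\end{lemma}
\begin{proof}
The function $p=\lambda u_\phi$ is Lipschitz, with $p=\ell^3\phi$ and $[\partial_np]=-\ell^2\phi$ on $\Gamma$. Taking the inner product of the state equation with $p$, we obtain
\begin{equation}\label{test}
(p,u)=2\ell^3\int_\Gamma V\phi\,d\sigma-(p_t,z)-(\Delta p,\mu)+\ell^2\int_\Gamma\phi\mu\,d\sigma .
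\end{equation}
By \eqref{PZ} we have $\|p_t\|+\|\Delta p-\frac12z_\phi\|\le C\ell^{5/2}\le C\ell\sqrt m$. By \eqref{taylor} and \eqref{apm},
\[
|(z_\phi,\mu-2z)|\le|(z_\phi,f(y)-2z)|+\epsilon^2\|\nabla z_\phi\|\,\|\nabla y\|\le C\ell m+C\epsilon\sqrt{\ell m}\le C(\ell+\epsilon/\ell)m .
\]
For the last term of \eqref{test} we use \eqref{stress} with $\xi=\phi n$. Since $(\hy,\dv(\mu\xi))=-2\int_\Gamma\phi\mu\,d\sigma$, this gives
\[
\Big|\int_\Gamma\phi\mu\,d\sigma\Big|\le C\Big(\|z\|\big(\|\mu\|+\|\nabla\mu\|\big)+\|z\|^2+\epsilon^2\|\nabla y\|^2\Big)\le Cm/\ell .
\]
Therefore \eqref{test} becomes
\[
(z_\phi,z)+\lambda(u_\phi,u)=2\ell^3\int_\Gamma V\phi\,d\sigma+o(m).
\]
Also $\|z_\phi\|^2+\lambda\|u_\phi\|^2=\ell^2\int_Q\phi^2e^{-|r|/\ell}=2\ell^3\int_\Gamma\phi^2d\sigma+o(\ell^3)$. Completing the squares in $J$ proves the lemma.
\end{proof}

\begin{lemma}[Cost of the diffuse layer]\label{inner}
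If $J(y,u)\le Cm$, then
\[
\frac12\int_{\{|r|<\sqrt{\epsilon\ell}\}}z^2\,dx\,dt\ge c_0\epsilon\mathcal A-o(m).
\]
\end{lemma}
\begin{proof}
The claim is trivial along subsequences with $\epsilon/m\to0$, so we may assume $m\le C\epsilon$. Let $\Gamma^*\subset\Gamma\setminus\Sigma$ be compact, and let $B_j\subset\mathbb R^d$ be the ball of radius $j$ about the origin. For $(x,t)\in\Gamma^*$ put
\begin{align*}
I_\epsilon(x,t)&=\frac12\int_{|\zeta|<\sqrt{\ell/\epsilon}}z(x+\epsilon\zeta n,t)^2\,d\zeta,\\
F_\epsilon(x,t)&=\sum_jj^{\frac12-d}\int_{B_j}\big(z^2+\mu^2+\ell^2|\nabla\mu|^2\big)(x+\epsilon x',t)\,dx',
\end{align*}
where $j$ runs over $1,2,4,\dots$ with $j\le1/\epsilon$. A ball of radius $j\epsilon$ meets a time slice of $\Gamma^*$ in area at most $C(j\epsilon)^{d-1}$. Fubini's theorem and \eqref{apm} thus give $\int_{\Gamma^*}F_\epsilon\,d\sigma\le C\sum_jj^{-1/2}\le C$. We claim that, for every $\tau>0$,
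\begin{equation}\label{pointwise}
\liminf\,(I_\epsilon+\tau F_\epsilon)\ge c_0\qquad\text{a.e. on }\Gamma^*.
\end{equation}

Fix $(x,t)$ and a subsequence that realizes the lower limit, which we may assume finite. The functions $Y_\epsilon(x')=y(x+\epsilon x',t)$ and $M_\epsilon(x')=\mu(x+\epsilon x',t)$ are bounded in $L^2_{\rm loc}(\mathbb R^d)$ and satisfy $\Delta Y_\epsilon=f(Y_\epsilon)-M_\epsilon$. So $Y_\epsilon$ is bounded in $H^2_{\rm loc}$. As $d\le3$, a further subsequence converges locally uniformly to some $Y$. Since $\epsilon/\ell\to0$, we have $\nabla M_\epsilon\to0$ in $L^2_{\rm loc}$, and we may assume that $M_\epsilon$ tends to a constant $M$. In the limit,
\[
\int_{B_j}\big((Y-\sgn(x'\cdot n))^2+M^2\big)\,dx'\le Cj^{d-\frac12}\qquad\text{for all dyadic }j .
\]
It follows that $M=0$ and $\Delta Y=f(Y)$. The functions $(\pm Y-1)_+$ are subharmonic, and their averages over large balls tend to zero. Hence $|Y|\le1$.

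Modica's theorem \cite{Modica} states that a bounded smooth solution of $\Delta Y=W'(Y)$ in $\mathbb R^d$, with $W\in C^2$ nonnegative, satisfies $|\nabla Y|^2\le2W(Y)$. Thus $g(\zeta)=Y(\zeta n)$ obeys $|g'|\le(1-g^2)/\sqrt2$. By Fatou's lemma,
\[
\frac12\int_{\mathbb R}(g-\sgn\zeta)^2d\zeta\le\liminf I_\epsilon<\infty,
\]
so $g$ has a zero $\zeta_0$. The differential inequality gives $|g(\zeta)|\le|q(\zeta-\zeta_0)|$. Therefore $|g-\sgn\zeta|\ge1-|q(\zeta-\zeta_0)|$ almost everywhere, and \eqref{pointwise} follows.

Integrating \eqref{pointwise} by Fatou's lemma and letting $\tau\to0$, we get $\liminf\int_{\Gamma^*}I_\epsilon\,d\sigma\ge c_0\sigma(\Gamma^*)$. By Lemma \ref{geom}, the left-hand side of the assertion is at least $(1-o(1))\epsilon\int_{\Gamma^*}I_\epsilon\,d\sigma$. We conclude by letting $\Gamma^*$ exhaust $\Gamma\setminus\Sigma$.
\end{proof}

\begin{theorem}[Asymptotics of the optimal cost and control]\label{thm1}
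Assume \eqref{f} and \eqref{H}, and let $y_0$ be given by \eqref{y0}. In the regime \eqref{regime}, the infimum over all admissible pairs satisfies
\[
\inf J=c_0\,\epsilon\,\mathcal A+\lambda^{3/4}\mathcal K+o(\epsilon+\lambda^{3/4}).
\]
Define, on $\mathcal N$,
\begin{equation}\label{star}
u_*=\lambda^{-1/4}\,r_t\,P(\lambda^{-1/4}r),\qquad z_*=\lambda^{1/4}\,r_t\,Z(\lambda^{-1/4}r),
\end{equation}
and extend both functions by zero. Every sequence of admissible pairs with $J(y,u)\le\inf J+o(\epsilon+\lambda^{3/4})$, in particular every sequence of global minimizers, satisfies
\[
\lambda\|u-u_*\|^2+\int_{\{|r|>\epsilon^{1/2}\lambda^{1/8}\}}(y-\hy-z_*)^2\,dx\,dt=o(\epsilon+\lambda^{3/4}).
\]
\end{theorem}
\begin{proof}
By Lemma \ref{upper}, such a sequence satisfies $J(y,u)\le Cm$. On $\{|r|<\sqrt{\epsilon\ell}\}$ the squared norm of $z_\phi$ is $O(\ell^2\sqrt{\epsilon\ell})=o(m)$. Lemmas \ref{outer} and \ref{inner} therefore give
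\begin{multline*}
J(y,u)\ge c_0\epsilon\mathcal A+\ell^3\mathcal K-\ell^3\int_\Gamma(V-\phi)^2d\sigma\\
+\frac\lambda2\|u-u_\phi\|^2+\frac12\int_{\{|r|>\sqrt{\epsilon\ell}\}}(z-z_\phi)^2-o(m).
\end{multline*}
By Lemma \ref{geom} and dominated convergence,
\[
\lambda\|u_*-u_\phi\|^2+\|z_*-z_\phi\|^2=\ell^2\int_{\mathcal N}(r_t-\phi)^2e^{-|r|/\ell}=2\ell^3\int_\Gamma(V-\phi)^2d\sigma+o(\ell^3).
\]
We can choose $\phi$ so that $\int_\Gamma(V-\phi)^2d\sigma$ is arbitrarily small. Comparison with Lemma \ref{upper} proves both assertions.
\end{proof}

\begin{remark}\label{sharp}
The exponent $4$ in \eqref{regime} is sharp. Mollify $\hy$ at scale $\theta\epsilon$ in space and $(\theta\epsilon)^2$ in time, and join the result linearly to $y_0$ during a time $\epsilon^2$. The control is bounded by $C_\theta\epsilon^{-2}$ and is supported in a set of measure $O(\epsilon)$. So $J\le C\theta\epsilon+C\epsilon^2+C_\theta\lambda\epsilon^{-3}$ for every $\theta\in(0,1)$. If $\lambda/\epsilon^4\to0$, it follows that $\inf J=o(\epsilon)$.
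\end{remark}

\begin{remark}
The stress identity determines the constant in front of $\mathcal K$. It enforces the Maxwell condition $\mu=0$ on $\Gamma$, which corresponds to $G(0)=0$ in \eqref{upperG}. The profile $G=(Z-P)/2$ has the same jump in its derivative but violates this condition, and for it the integral in \eqref{upperG} is only $1/2$.
\end{remark}

\section{Convergence to the Stefan Problem}\label{Section4}
We now fix $\lambda$ and minimize $J$ over periodic pairs. In this section $Q=\Omega\times(\mathbb R/T\mathbb Z)$, $\Phi\in C^\infty(Q)$ and $\Sigma=\emptyset$.

\begin{definition}
Let $\Gamma'$ be any interface of this kind, not necessarily that of the target, with signed distance $r'$ and normal velocity $V'$. We call $(y,u)$ a \emph{Stefan pair} with interface $\Gamma'$ if
\begin{equation}\label{stefan}
\begin{cases}
y_t=\Delta f(y)+u&\text{in }Q\setminus\Gamma',\\
y|_{r'=0\pm}=\pm1,\quad[\partial_nf(y)]=2V'&\text{on }\Gamma',
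\end{cases}
\end{equation}
where $y-\sgn r'$ is Lipschitz on $Q$, $\nabla^2y$ is bounded off $\Gamma'$, and both traces of $\partial_ny$ belong to $C^2(\Gamma')$.
\end{definition}
There is no restriction on the range of $y$, so supercooled phases are allowed.

\begin{lemma}[Approximation of Stefan pairs]\label{recovery}
Every Stefan pair is the limit in $L^2(Q)\times L^2(Q)$, as $\epsilon\to0$, of periodic pairs $(y_\epsilon,\cU_\epsilon[y_\epsilon])$.
\end{lemma}
\begin{proof}
We drop the primes, write $\chi=\sgn r$, and take the support of $\Psi_0$ small enough for this interface. Let $\omega$ be the mean of the two traces of $\partial_ny$, extended constantly along normals. With $y^0$ as in \eqref{ansatz}, write
\[
y=\chi+\Psi_0(r)(y^0-\chi)+\eta .
\]
By \eqref{stefan}, $\eta$ and $\nabla\eta$ vanish on both sides of the interface. Thus $|\eta|\le Cr^2$ and $|\nabla\eta|\le C|r|$, while $\eta_t$ and $\nabla^2\eta$ are bounded. As $j\to\infty$, the functions $(1-\Psi_0(jr))\eta$ converge to $\eta$ boundedly and almost everywhere, together with one time derivative and two space derivatives. We mollify these functions and $\omega$. This changes $y$ and $\cU_0[y]$ arbitrarily little in $L^2(Q)$. By a diagonal argument, we may therefore assume that $\omega$ and $\eta$ are smooth and that $\eta$ vanishes near the interface.

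Now put $y_\epsilon=\chi+\Psi_0(r)(y^\epsilon-\chi)+\eta$. In a small fixed neighbourhood of the interface we have $y_\epsilon=y^\epsilon$, and Lemma \ref{layer} applies. Outside it, $y_\epsilon\to y$ uniformly with all derivatives.
\end{proof}

\begin{lemma}[Solution of the limit optimality system]\label{extremal}
For all sufficiently small $\lambda$ there is a Stefan pair $(\bar y,\bar u)$ with interface $\Gamma$ such that $p=\lambda\bar u$ is Lipschitz on $Q$ and
\begin{equation}\label{limadj}
-p_t=f'(\bar y)\Delta p+\hy-\bar y\qquad\text{in }Q\setminus\Gamma .
\end{equation}
Moreover,
\begin{equation}\label{bounds}
|\bar y-\hy|+|\Delta p|\le C\ell,\qquad|\bar y_t|+|\nabla\bar y|\le C,\qquad\|[\partial_np]\|_{C^1(\Gamma)}\le C\ell^2 .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: norms.} Consider the vector fields
\[
X_0=\partial_t-\Psi_0(r)r_t\partial_n,\qquad X_i=\partial_i-\Psi_0(r)n_i\partial_n\quad(1\le i\le d),\qquad X_{d+1}=\Psi_0(r)\,r\,\partial_n .
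\]
They are tangent to $\Gamma$. Near $\Gamma$ the first $d+1$ of them span the directions tangent to the level sets of $r$, and off $\Gamma$ the whole family spans all directions. Let $\mathcal D=\{1,\ \ell\partial_i,\ \ell^2\partial_t,\ \ell^2\partial_i\partial_j\}$. For $D\in\mathcal D$, the commutator of $X_j$ and $D$ is a combination of elements of $\mathcal D$, with smooth coefficients whose derivatives are bounded uniformly for $\ell\le1$. Writing $X^I$ for products of these fields, we put
\begin{gather*}
\|g\|_{(k)}=\sum_{|I|\le k}\|X^Ig\|,\qquad|g|_{(k)}=\ell^{-1/2}\big(\|g\|_{(k)}+\ell\|\nabla g\|_{(k)}\big),\\
\tn g_{(k)}=\sum_{D\in\mathcal D}\|Dg\|_{(k)},\qquad\|g\|_{*,k}=\sum_{|I|\le k}\ \sup_{\|\varphi\|+\ell\|\nabla\varphi\|\le1}|(X^Ig,\varphi)|,
\end{gather*}
where $\varphi\in C^\infty(Q)$.

Near $\Gamma$ we use normal coordinates $(r,\theta)$ with $\theta\in\Gamma$. Since $\Gamma$ has dimension $d\le3$, we have $H^2(\Gamma)\subset C(\Gamma)$. On each side of $\Gamma$, a function of $r$ with values in a Hilbert space satisfies
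\begin{equation}\label{oned}
\sup_r|h|^2\le C\ell^{-1}\int\big(|h|^2+\ell^2|\partial_rh|^2\big)\,dr .
\end{equation}
Away from $\Gamma$ the same facts apply locally, with $x_1$ in place of $r$. Hence
\begin{equation}\label{sob}
\|h\|_\infty\le C|h|_{(2)},\qquad\|gh\|\le C\|g\|_{(2)}|h|_{(0)} .
\end{equation}
In a Leibniz expansion of order six, at most one factor carries more than four of the fields. So \eqref{sob} implies
\begin{equation}\label{prod}
\begin{gathered}
\|gh\|_{(6)}\le C\|g\|_{(6)}|h|_{(6)},\qquad|gh|_{(6)}\le C|g|_{(6)}|h|_{(6)},\\
\|gh\|_{*,6}\le C\ell^{-1/2}\|g\|_{(6)}\|h\|_{(6)} .
\end{gathered}
\end{equation}
In the same way the chain rule gives $|F(g)-F(h)|_{(6)}\le C|g-h|_{(6)}$ when $|g|_{(6)}$ and $|h|_{(6)}$ are small. Here $F$ is any function that is smooth near $0$, and it may differ in the two phases.

\emph{Step 2: the linear problem.} Let $\mathcal H$ be the space of $\eta\in H^1_tL^2_x\cap L^2_tH^2_x$ on $Q$ that vanish on $\Gamma$. Put
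\[
\mathcal T\eta=\ell^2(\tfrac12\eta_t-\Delta\eta),\qquad\mathcal B(\eta,\varphi)=\tfrac14(\eta,\varphi)+(\mathcal T\eta,\mathcal T\varphi).
\]
By periodicity $(\eta_t,\Delta\eta)=0$, and so $\mathcal B(\eta,\eta)\ge c\tn\eta_{(0)}^2$ on $\mathcal H$. We claim that the solution $\eta\in\mathcal H$ of
\[
\mathcal B(\eta,\varphi)=(g,\varphi)+\sum_{D\in\mathcal D}(g_D,D\varphi)\qquad\text{for all }\varphi\in\mathcal H
\]
satisfies
\begin{equation}\label{lin}
\tn\eta_{(k)}\le C_k\Big(\|g\|_{*,k}+\sum_D\|g_D\|_{(k)}\Big).
\end{equation}
For $k=0$ this is the Lax-Milgram lemma. Let $k\ge1$. The flow of $X_j$ preserves $\Gamma$ and maps time slices to time slices, so it preserves $\mathcal H$. Difference quotients along this flow show that $X_j\eta\in\mathcal H$ and that $X_j\eta$ solves a problem of the same form. Its data are $X_jg+g\dv X_j$, and $X_jg_D$ plus combinations of the $g_{D'}$ and $D'\eta$ with uniformly smooth coefficients. Induction on $k$ gives \eqref{lin}.

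\emph{Step 3: the nonlinear problem.} In the phase $\{\hy=\pm1\}$, let $\beta$ be the local inverse of $f$ with $\beta(0)=\pm1$. Then $\beta'(0)=1/2$. The function $\mu_1=r_t|r|\Psi_0(r/\ell)$ vanishes on $\Gamma$, and it satisfies $[\partial_n\mu_1]=2V$ and $\tn{\mu_1}_{(6)}\le C\ell^{3/2}$. For $\eta\in\mathcal H$ put
\[
\bar\mu=\mu_1+\eta,\qquad\bar y=\beta(\bar\mu),\qquad\bar u=\bar y_t-\Delta\bar\mu .
\]
We solve the Euler-Lagrange equation of $J$ in this class, namely
\begin{equation}\label{EL}
\big(\bar y-\hy,\beta'(\bar\mu)\varphi\big)+\lambda\big(\bar u,(\beta'(\bar\mu)\varphi)_t-\Delta\varphi\big)=0\qquad\text{for all }\varphi\in\mathcal H .
\end{equation}
Put $\gamma=\beta'(\bar\mu)-\frac12$, so that $\ell^2\bar u=\mathcal T\bar\mu+\gamma\ell^2\bar\mu_t$. The left-hand side of \eqref{EL} is the sum of $\mathcal B(\eta,\varphi)+\mathcal B(\mu_1,\varphi)$ and
\[
\Big((\bar y-\hy)\beta'(\bar\mu)-\tfrac14\bar\mu+\beta''(\bar\mu)(\ell^2\bar u)(\ell^2\bar\mu_t),\varphi\Big)+(\gamma\ell^2\bar u,\ell^2\varphi_t)+(\gamma\ell^2\bar\mu_t,\mathcal T\varphi).
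\]
The data in this expression are at least quadratic in $\bar\mu$. On the ball $\tn\eta_{(6)}\le R\ell^{3/2}$ we have $|\bar\mu|_{(6)}\le C_R\ell$. By \eqref{prod}, in the norms on the right of \eqref{lin} with $k=6$, these data have size $C_R\ell^{5/2}$ and Lipschitz constant $C_R\ell$ with respect to $\eta$. We choose $R$ large and then $\ell$ small. The contraction principle gives a solution of \eqref{EL} with $\tn{\bar\mu}_{(6)}\le C\ell^{3/2}$.

\emph{Step 4: pointwise bounds.} By \eqref{sob},
\begin{equation}\label{supmu}
|X^I\bar\mu|+\ell|X^I\nabla\bar\mu|\le C\ell\qquad\text{for }|I|\le4,
\end{equation}
and these functions are continuous up to $\Gamma$ from each side. This proves the bounds on $\bar y$ in \eqref{bounds}. The function $p=\lambda\bar u$ satisfies $\|p\|_{(6)}\le C\ell^{7/2}$, so it is of class $H^6$ away from $\Gamma$. Test functions in \eqref{EL} supported off $\Gamma$ give \eqref{limadj}. In normal coordinates this equation reads
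\[
\partial_r^2p=\beta'(\bar\mu)(\bar y-\hy)-\big(\Delta r+\beta'(\bar\mu)r_t\big)\partial_rp+\mathcal Sp,
\]
where $\mathcal S$ is a second order operator in $\theta$. By \eqref{supmu}, all coefficients have bounded $\theta$-derivatives up to order four.

Fix a small $r_0>0$. For $0<\tau<r_0/2$, let $N_j$ be the norm of $\partial_r^jp$ in $L^2(\{\tau<|r|<r_0\};H^4(\Gamma))$. These norms are finite for $j\le2$. The equation and interpolation in $r$ give, uniformly in $\tau$,
\[
N_0\le C\ell^{7/2},\qquad N_2\le C\ell^{3/2}+CN_1,\qquad N_1\le C(\ell^{-1}N_0+\ell N_2).
\]
For small $\ell$ it follows that $N_j\le C\ell^{7/2-j}$. Letting $\tau\to0$ and using \eqref{oned}, we obtain
\[
\sup_{0<|r|<r_0}\big(\ell^{-1}\|p(r,\cdot)\|_{C^2(\Gamma)}+\|\partial_rp(r,\cdot)\|_{C^2(\Gamma)}\big)\le C\ell^2 .
\]
On $\{|r|\ge r_0\}$ the $C^1$ norm of $p$ is $O(\ell^{7/2})$. Hence $|p_t|\le C\ell^2$, and the rest of \eqref{bounds} follows from \eqref{limadj}.

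If we integrate by parts in \eqref{EL} with smooth $\varphi\in\mathcal H$, what remains is $\int_\Gamma[p]\,\partial_n\varphi\,d\sigma=0$. Thus $[p]=0$, and $p$ is Lipschitz. Finally $\Delta\bar\mu=\bar y_t-p/\lambda$ is bounded. Together with \eqref{supmu}, this bounds $\nabla^2\bar\mu$. So $(\bar y,\bar u)$ is a Stefan pair.
\end{proof}

\begin{theorem}[Sharp interface limit and exact tracking]\label{thm2}
Assume \eqref{f}, and let the target be $T$-periodic with $\Sigma=\emptyset$. There is $\lambda_0>0$, depending only on $f$ and the target, such that the following hold for each fixed $\lambda\in(0,\lambda_0]$.
\begin{enumerate}
\item[(i)] The functional $J$ has a unique minimizer $(\bar y,\bar u)$ among all Stefan pairs, with arbitrary interfaces. Its interface is $\Gamma$, and $\sgn\bar y=\hy$.
\item[(ii)] Every family of periodic pairs $(y_\epsilon,u_\epsilon)$ with bounded cost satisfies, as $\epsilon\to0$,
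\begin{equation}\label{growth}
J(y_\epsilon,u_\epsilon)\ge J(\bar y,\bar u)+\frac14\big(\|y_\epsilon-\bar y\|^2+\lambda\|u_\epsilon-\bar u\|^2\big)-o(1).
\end{equation}
\item[(iii)] The infimum of $J$ over periodic pairs tends to $J(\bar y,\bar u)$ as $\epsilon\to0$. Global minimizers, and more generally pairs whose cost is within $o(1)$ of the infimum, converge to $(\bar y,\bar u)$ in $L^2(Q)\times L^2(Q)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\bar y$, $\bar u$ and $p$ be given by Lemma \ref{extremal}, and put $\bar\mu=f(\bar y)$. We first prove \eqref{growth} for this pair. We drop the index $\epsilon$ and write
\[
e=y-\bar y,\quad\nu=\mu-\bar\mu,\quad v=u-\bar u,\quad R=\nu-f'(\bar y)e,\quad\mathcal E=\|e\|^2+\lambda\|v\|^2 .
\]
Below, $C$ is independent of $\lambda$ and of the family, while the terms $o(1)$ may depend on both.

\emph{Step 1: bulk estimates.} By Lemma \ref{apriori}, the functions $y$, $\mu$, $\nabla\mu$ and $\epsilon\nabla y$ are bounded in $L^2(Q)$. So $\epsilon^2\Delta y=f(y)-\mu$ is bounded in $L^2(Q)$. It tends to zero in distributions, hence weakly. Since $R=O(e^2)-\epsilon^2\Delta y$, we have
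\begin{equation}\label{R}
|(h,R)|\le C\|h\|_\infty\|e\|^2+o(1)\qquad\text{for each fixed }h\in L^\infty(Q).
\end{equation}
Furthermore,
\begin{align*}
\|\nu\|^2&=(f(y)-f(\bar y),\nu)+\epsilon^2(\nabla y,\nabla\nu),\\
\epsilon^2\|\nabla y\|^2&=(\nu-f(y)+f(\bar y),e)-(\epsilon^2\Delta y,\bar y).
\end{align*}
The last term on each line tends to zero. Therefore
\begin{equation}\label{nu}
\|\nu\|^2+\epsilon^2\|\nabla y\|^2\le C\|e\|^2+o(1).
\end{equation}

\emph{Step 2: the trace of $\mu$.} Let $g\in C^1(\Gamma)$. Extend it constantly along normals and put $\xi=g\Psi_0(r)n$. As $\bar\mu$ and $W(\bar y)$ vanish on $\Gamma$, we have $(\bar y,\dv(\bar\mu\xi))=(W(\bar y),\dv\xi)$. We subtract this identity inside \eqref{stress} and use
\[
(\bar y,\dv(\nu\xi))=-2\int_\Gamma g\mu\,d\sigma-(\nu,\xi\cdot\nabla\bar y),\qquad\nabla\bar\mu=f'(\bar y)\nabla\bar y .
\]
The result is
\begin{multline*}
2\int_\Gamma g\mu\,d\sigma=-(\xi\cdot\nabla\bar y,R)+(e,\dv(\nu\xi))\\
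-\big(W(y)-W(\bar y)-f(\bar y)e,\dv\xi\big)+O\big(\|\nabla\xi\|_\infty\epsilon^2\|\nabla y\|^2\big).
\end{multline*}
By \eqref{bounds}, \eqref{R} and \eqref{nu}, we conclude that
\begin{equation}\label{trace}
\Big|\int_\Gamma g\mu\,d\sigma\Big|\le C\|g\|_{C^1(\Gamma)}\big(\|e\|^2+\|e\|\,\|\nabla\nu\|\big)+o(1).
\end{equation}

\emph{Step 3: relative energy.} By \eqref{energy} and periodicity, $\|\nabla\mu\|^2=(u,\mu)$. Taking the inner product of the state equation with $\bar\mu$, and of \eqref{stefan} for $\bar y$ with $\nu$, we get
\[
(\nabla\mu,\nabla\bar\mu)=(u,\bar\mu)+(y,\bar\mu_t),\qquad(\nabla\bar\mu,\nabla\nu)=(\bar u-\bar y_t,\nu)-2\int_\Gamma V\mu\,d\sigma .
\]
The function $\bar y\bar\mu-W(\bar y)$ is Lipschitz on $Q$, and its time derivative is $\bar y\bar\mu_t$. Hence $(\bar y,\bar\mu_t)=0$, and $(y,\bar\mu_t)=(f'(\bar y)e,\bar y_t)$. Combining these identities yields
\[
\|\nabla\nu\|^2=(v,\nu)+(\bar y_t,R)+2\int_\Gamma V\mu\,d\sigma .
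\]
Using \eqref{R}, \eqref{nu}, \eqref{trace} with $g=V$, and Young's inequality, we obtain
\begin{equation}\label{gradnu}
\|\nabla\nu\|^2\le C\big(\|v\|\,\|e\|+\|e\|^2\big)+o(1)\le C\ell^{-2}\mathcal E+o(1).
\end{equation}

\emph{Step 4: comparison of the costs.} The equation $e_t=\Delta\nu+v$ holds in distributions on all of $Q$. Testing it with the Lipschitz function $p$ gives
\[
(p,v)=-(p_t,e)-(\Delta p,\nu)-\int_\Gamma[\partial_np]\,\mu\,d\sigma .
\]
Together with \eqref{limadj}, this shows that
\begin{align*}
J(y,u)-J(\bar y,\bar u)&=\frac12\mathcal E+(\bar y-\hy,e)+(p,v)\\
&=\frac12\mathcal E-(\Delta p,R)-\int_\Gamma[\partial_np]\,\mu\,d\sigma .
\end{align*}
By \eqref{bounds} and \eqref{R}, we have $|(\Delta p,R)|\le C\ell\mathcal E+o(1)$. By \eqref{bounds}, \eqref{trace} and \eqref{gradnu}, the surface integral is bounded in modulus by $C\ell^2(1+\ell^{-1})\mathcal E+o(1)$. Thus
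\[
J(y,u)-J(\bar y,\bar u)\ge\big(\tfrac12-C\ell\big)\mathcal E-o(1),
\]
which gives \eqref{growth} if $\lambda_0$ is small.

To prove (i), apply \eqref{growth} to the approximation of an arbitrary Stefan pair given by Lemma \ref{recovery}, and let $\epsilon\to0$. This shows that $(\bar y,\bar u)$ is the unique minimizer, and $\sgn\bar y=\hy$ by \eqref{bounds}. Lemma \ref{recovery} applied to $(\bar y,\bar u)$ itself gives $\limsup_{\epsilon\to0}\inf J\le J(\bar y,\bar u)$. With \eqref{growth}, this proves (iii).
\end{proof}

\begin{remark}\label{neumann}
Suppose that $\Phi$ is even in each $x_i$. The even states on $\Omega$ are the reflections of the states on $(0,1)^d$ for which $y$ and $\Delta y$ satisfy homogeneous Neumann conditions, as in \cite{GM}. Our lower bounds hold for all states, our constructions can be made even, and $\bar y$ is even by uniqueness. Both theorems therefore hold for the Neumann problem on the cube, with all integrals taken over the cube, provided that the reflected target satisfies their assumptions.
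\end{remark}

\begin{remark}
Periodicity is used in Lemma \ref{extremal} and in Steps 3 and 4 of the last proof. We do not claim exact tracking for the initial value problem with fixed $\lambda$.
\end{remark}

\section{Illustration}\label{Section5}
Let $d=2$, and let the phase $\hy=1$ be a disc of radius $R_0(1-t/t_*)^{1/2}$, where $R_0<1$. The disc disappears at the time $t_*\in(0,T)$, and \eqref{H} holds. Here $\mathcal A=\frac{4\pi}3R_0t_*$ and $\mathcal K=\pi R_0^3/t_*$. In the regime \eqref{regime}, Theorem \ref{thm1} gives
\[
\inf J=(1+o(1))\Big(\frac{4\pi}3\,c_0R_0t_*\,\epsilon+\frac{\pi R_0^3}{t_*}\,\lambda^{3/4}\Big),\qquad c_0\approx0.546 .
\]
The two terms balance when $\lambda^{3/4}=4c_0t_*^2\epsilon/(3R_0^2)$. Well above this value the cost is that of moving the interface. Well below it the cost is that of the diffuse layer, and it is independent of $\lambda$ at leading order as long as $\lambda\gg\epsilon^4$. For $\lambda\ll\epsilon^4$ the control can afford to sharpen the layer, by Remark \ref{sharp}.

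When $\epsilon=O(\lambda^{3/4})$, we have $\|u-u_*\|=o(\|u_*\|)$ for the optimal control $u$. By \eqref{star}, $u_*$ is a damped oscillation across the interface, with width of order $\lambda^{1/4}$. At leading order its integral along a normal is $2V$, which is the mass that the moving front requires.

\section{Conclusions}
For two-phase targets, a truncated cubic nonlinearity and a prepared initial state, we have determined the global minimum of the OCP for the CH equation at leading order in the regime \eqref{regime}. It is the sum of an area term and a kinetic term, both with explicit constants. For the time-periodic problem with a smooth interface and small fixed $\lambda$, we have identified the sharp interface limit of the global minimizers and shown that its interface follows the target exactly. The crossover $\lambda\sim\epsilon^4$, the untruncated cubic, and the limit of the initial value problem at fixed $\lambda$ are not settled here.

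\end{document}
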